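\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\def\la{\lambda}
\def\RR{\mathbb R}
\def\spanl{\mathrm{span}}
\def\diag{\mathrm{diag}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Cluster robustness of single-vector LOBPCG]
{Polylogarithmic cluster robustness of\\ single-vector LOBPCG away from saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{preconditioned eigensolvers, LOBPCG, cluster robustness. \hfill January 2027}

\begin{abstract}
Block preconditioned gradient eigensolvers cope with an eigenvalue cluster if the block is at least as large as the cluster. Zhou and Neymeyr have suggested that three-block iterations such as LOBPCG can manage with smaller blocks. We prove a statement of this kind for block size one. Consider a real symmetric positive definite matrix pair with eigenvalues $\la_1\le\la_2\le\cdots$, a fixed symmetric positive definite preconditioner, and the unrestarted method in exact arithmetic. Let $\la_{m+1}>\la_1$. Within $C\log^m(1/\tau)$ steps, the method either approximates $\la_1$ with relative error at most $\tau$, or becomes stationary at a higher level up to a prescribed relative margin. The constant $C$ depends on $m$, on $\la_1/\la_{m+1}$, on the quality of the preconditioner, on the initial relative error and on the margin. It depends neither on the dimension nor on the positions of $\la_2,\ldots,\la_m$. For a suitable margin, the second alternative is excluded if the initial Rayleigh quotient is below $\la_2$. It is also excluded if the initial angle to the first eigenspace is below a threshold determined by the quality of the preconditioner alone.
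\end{abstract}

\maketitle

\section{Introduction}

The speed of a preconditioned eigensolver is limited by the quality of the preconditioner and by the spacing of the eigenvalues. For discretized elliptic operators, multilevel techniques keep the first limitation independent of the mesh. The second one belongs to the operator itself, and a slightly broken symmetry is enough to make it severe.

To be specific, let $A,M\in\RR^{n\times n}$ be symmetric positive definite. Let $\la_1\le\cdots\le\la_n$ be the eigenvalues of $Ax=\la Mx$, and put
\[\rho(x)=\frac{x^TAx}{x^TMx},\qquad \delta_j=1-\frac{\la_1}{\la_j}.\]
Let $T$ be a symmetric positive definite preconditioner, and let $\kappa$ be the ratio of the extreme eigenvalues of $TA$. With $r_k=Ax_k-\rho(x_k)Mx_k$, preconditioned steepest descent reads
\begin{equation}\label{psd}
 x_{k+1}\quad\xleftarrow{\mathrm{RR}[1]}\quad\spanl\{x_k,Tr_k\},
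\end{equation}
where $\mathrm{RR}[1]$ returns a minimizer of $\rho$ in the given subspace. If $\la_2$ is close to $\la_1$, halving the error $\rho(x_k)-\la_1$ can take a number of steps of order $1/\delta_2$, even for $T=A^{-1}$. The usual remedy is to iterate $s$ vectors at once. This replaces $\delta_2$ by $\delta_{s+1}$, a property known as cluster robustness.

At the end of their study of this property, Zhou and Neymeyr \cite{ZN23} point to a different remedy. They note that two-block iterations like \eqref{psd} can lose cluster robustness when the block is small, and that iterations with a third block can repair this. No estimate accompanies that remark. Its simplest instance is the locally optimal block preconditioned conjugate gradient method (LOBPCG) of Knyazev \cite{Kn01} with block size one,
\begin{equation}\label{lopcg}
 x_{k+1}\quad\xleftarrow{\mathrm{RR}[1]}\quad\spanl\{x_{k-1},x_k,Tr_k\},
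\end{equation}
called LOPCG. We ask whether the single extra vector $x_{k-1}$ suffices for a cluster of any fixed size $m$.

\subsection{Known results}

Sharp single-step estimates for \eqref{psd} and its fixed-step version are given in \cite{KN03,Ne12}. They also hold for \eqref{lopcg}, but they involve neighboring eigenvalues. Cluster robust estimates for block gradient iterations are due to Bramble, Pasciak and Knyazev \cite{BPK}, Ovtchinnikov \cite{Ov06}, and Zhou and Neymeyr \cite{ZN19,ZN23}. Their decisive ratio is $\la_i/\la_{s+1}$, so they give no robustness for $s=1$.

Asymptotic estimates for locally optimal methods can be found in \cite{Ov08,BL,SL}. Square-root acceleration is proved in \cite{SC,SCB} for related preconditioned methods started near the solution. All resulting step counts grow like a power of $1/\delta_2$. For clustered eigenvalues, LOPCG is reported to converge along a staircase with repeated delays, and \cite{ZN26} proposes modified iterations for this reason.

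A logarithmic dependence on small gaps is known for methods that are optimal over a whole Krylov subspace. Examples are linear CG with outlying eigenvalues \cite{AL} and single-vector or small-block Lanczos methods \cite{MMM,KS}. Those proofs compare the iterate with a polynomial that vanishes at the unwanted eigenvalues. LOPCG has no such optimality, and for general $T$ its iterates do not lie in a Krylov subspace of a fixed matrix. Moreover, a CG recurrence with only local orthogonality can behave quite differently from CG, as shown by Crowder and Wolfe \cite{CW} and by Powell \cite{Po}. Greenbaum's theory \cite{Gr} treats small perturbations of the recurrence. The perturbations in \eqref{lopcg} are not small when the iterate turns through a large angle inside the cluster.

\subsection{Aim and overview}

We show that \eqref{lopcg} reaches $\rho(x_k)-\la_1\le\tau\la_1$, for $0<\tau\le1/2$, within
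\begin{equation}\label{goal}
 C\,\Bigl(1+\log\frac1{\max\{\tau,\delta_2\}}\Bigr)^{m-1}\log\frac1\tau
\end{equation}
steps, provided that the iterates keep a relative margin $\eta_0$ from stationarity above $\la_1$; see \eqref{eta}. The constant $C$ depends only on $m$, $\delta_{m+1}$, $\kappa$, $\rho(x_0)/\la_1$ and $\eta_0$. Thus one vector has the robustness of a block of size $m$, up to logarithms and a constant.

A margin is guaranteed if $\rho(x_0)<\la_2$. It is also guaranteed in a cone around the first eigenspace whose opening depends only on $\kappa$. This cone does not shrink with the cluster, and for a tight cluster it contains vectors with $\rho(x_0)-\la_1\gg\la_m-\la_1$. We know of no earlier bound for LOPCG that is polylogarithmic uniformly in $\la_2,\ldots,\la_m$.

The proof uses no polynomial approximation. Its central object is a scalar function of two successive iterates and a spectral parameter. For a quadratic objective this function is conserved. For the Rayleigh quotient it is not, but the Rayleigh--Ritz procedure damps the old search direction by exactly the amount that preserves a lower bound, up to small errors. That bound limits the cost of each gap in the spectrum to one logarithmic factor.

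Section 2 fixes the notation. Section 3 derives a two-term form of \eqref{lopcg} and the auxiliary estimates. Section 4 combines them by an induction over the gaps. Section 5 contains two analytic examples.

\section{Preliminaries}

\subsection{Considered iteration}

We study \eqref{lopcg} in exact arithmetic, with $x_{-1}=0$, a fixed $T$ and no restarts. The iteration stops if $r_k=0$. Nothing is assumed about $T$ beyond the value of $\kappa$. After optimal scaling this is the customary condition $\|I-TA\|_A\le(\kappa-1)/(\kappa+1)$.

Some provision for the saddle points of $\rho$ is needed, since $x_0$ could be an eigenvector for a higher eigenvalue. Let $z_1,\ldots,z_n$ be $M$-orthonormal eigenvectors. For $x^TMx=1$ and $\rho(x)>\la_1$, define
\begin{equation}\label{eta}
 \eta(x)=\frac{\sum_i\max\{\rho(x)-\la_i,0\}\,(z_i^TMx)^2}{\rho(x)-\la_1}
 =\frac{\sum_i|\rho(x)-\la_i|\,(z_i^TMx)^2}{2(\rho(x)-\la_1)}.
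\end{equation}
This number lies in $[0,1]$ and vanishes exactly at eigenvectors. It is small only if the spectral weight of $x$ is concentrated near $\rho(x)$, on the scale of $\rho(x)-\la_1$. Every eigenvector $z$ for $\la_1$ satisfies
\begin{equation}\label{etacos}
 \eta(x)\ge\cos^2\angle_M(x,z).
\end{equation}

\subsection{Convergence measure and simplified notation}

Our measure is the relative error $E_k=(\rho_k-\la_1)/\la_1$, where $\rho_k=\rho(x_k)$. Replace $A$, $M$, $x$ by $T^{1/2}AT^{1/2}$, $T^{1/2}MT^{1/2}$, $T^{-1/2}x$ and rescale. This changes neither $E_k$ nor $\eta(x_k)$, and it gives
\begin{equation}\label{norm}
 T=I,\qquad \kappa^{-1}I\preceq A\preceq I,\qquad \la_1=1,\qquad x_k^TMx_k=1.
\end{equation}
Unmarked norms are Euclidean or spectral. Since $M\preceq I$, we have $\|My\|\le\|y\|_M\le\|y\|$ and $1\le\|x_k\|^2\le\kappa\rho_k$. Put
\[B=A-M,\qquad B_k=A-\rho_kM=B-E_kM,\qquad D_k=E_k-E_{k+1}.\]
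Then $r_k=B_kx_k$, $x_k^TBx_k=E_k$ and $B_{k+1}=B_k+D_kM$. By the Courant--Fischer principle, the eigenvalues of $B$ satisfy
\[0=\beta_1\le\cdots\le\beta_n\le1,\qquad \beta_j\ge\delta_j/\kappa.\]

\begin{remark}\label{set}
Besides \eqref{norm}, we fix $1\le m<n$ with $\delta_{m+1}>0$, numbers $\bar\rho\ge\rho_0$ and $\eta_0\in(0,1]$, and an integer $N$ such that
\[E_k>0\quad\mbox{and}\quad\eta(x_k)\ge\eta_0\qquad(0\le k<N).\]
Step indices are below $N$. Statements that involve the step leaving $x_{k+1}$ require $k+1<N$.

A \emph{constant} depends only on $m$, $\eta_0$, $\bar\rho$, an upper bound for $\kappa$ and a lower bound for $\delta_{m+1}$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide such constants. We set $L=48\kappa\bar\rho$. Within a single step, we often drop the index $k$ and write a prime for the index $k+1$. The matrices $B_k$ and the later $R_k$, $G_k$ always keep their indices.
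\end{remark}

Let $Q_\varrho$ be the $A$-orthogonal projector onto $\spanl\{z_i:\la_i\le\varrho\}$. Then $\|Q_\varrho\|\le\sqrt\kappa$, and expanding $x_k$ in eigenvectors gives
\begin{equation}\label{proj}
 -r_k^TQ_\varrho x_k\ge\eta_0E_k-(\varrho-\rho_k)\quad(\varrho\ge\rho_k),
 \qquad\mbox{hence}\qquad \|r_k\|\gtrsim E_k.
\end{equation}

\section{Recurrences and auxiliary estimates}

\subsection{A two-term form of the iteration}

The first lemma is algebraic and only requires nonzero residuals.

\begin{lemma}\label{lrec}
We have $D_k>0$, and the signs can be chosen so that $c_k=x_k^TMx_{k+1}>0$. Define $u_k$, $w_k$, $v_k$ by $v_0=0$ and
\begin{equation}\label{rot}
 x'=c\,(x-Du),\qquad w=\|u\|_M^2,\qquad v'=c\,(u+Dwx).
\end{equation}
Then $x^TMu=x'^TMv'=0$, $c^{-2}=1+D^2w$, $\|v'\|_M^2=w$, and
\begin{gather}
 x=c\,(x'+Dv'),\qquad u=c\,(v'-Dwx'),\label{inv}\\
 r^Tu=1,\qquad u^TB_{k+1}u=1/D,\qquad v'^TB_{k+1}v'=1/D+Dw.\label{curv}
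\end{gather}
Moreover, $r_k$ is orthogonal to $x_k$ and $v_k$, and
\begin{equation}\label{dir}
 u_k=\chi_kv_k+\frac{r_k}{\|r_k\|^2}-\pi_kx_k,\qquad \pi_k=\frac{x_k^TMr_k}{\|r_k\|^2},
\end{equation}
where $\chi_0=\sigma_0=1$ and
\begin{equation}\label{chi}
 \chi'=\sigma'\Bigl(1-\frac{D\,r'^TM(x'+(D+D')v')}{\|r'\|^2}\Bigr),\qquad
 \sigma'=\frac1{1+D(D+D')w}.
\end{equation}
\end{lemma}

\begin{proof}
The residual $r'$ is orthogonal to the trial subspace that produces $x'$. If $D=0$, then $x$ is a minimizer in that subspace too, which forces $r\perp r$. Hence $D>0$. Next, $r^Tx'=x^T(B_{k+1}-DM)x'=-Dc$. If $c=0$, then $x'\perp r$. This puts $x'$ into $\spanl\{x_{k-1},x_k\}$, where $\rho\ge\rho_k$, a contradiction.

The relations up to \eqref{inv} follow by substitution, and $r^Tx'=-Dc$ gives $r^Tu=1$. The second formula in \eqref{curv} is $u^TB_{k+1}(x-Du)=0$. The third follows from \eqref{inv}, since $r'$ is orthogonal to $x'$ and $v'$. The vector $u$ lies in $\spanl\{v,r,x\}$, and the conditions $r^Tu=1$, $x^TMu=0$ give \eqref{dir}.

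Both $v'^TB_{k+2}x_{k+2}$ and $v'^TB_{k+2}x'$ vanish. Hence $v'^TB_{k+2}u'=0$, that is,
\[\chi'\,v'^TB_{k+2}v'=-r'^TB_{k+2}v'/\|r'\|^2.\]
By \eqref{curv}, $v'^TB_{k+2}v'=1/(D\sigma')$. Finally, $r'^Tr=0$ and \eqref{inv} give
\[0=r'^TB_k(x'+Dv')=\|r'\|^2+D\,r'^TB_{k+2}v'-D\,r'^TM(x'+(D+D')v').\]
This proves \eqref{chi}.
\end{proof}

Since $D+D'\le E$, formula \eqref{chi} implies
\begin{equation}\label{chib}
 |\chi'-\sigma'|\le\frac{D(1+E\sqrt w)}{\|r'\|},\qquad 0\le1-\sigma'\le DEw.
\end{equation}
With the settings from Remark \ref{set}, there is also a bound free of $w$:
\begin{equation}\label{dist}
 \mathrm{dist}(\chi',[0,1])\lesssim D/\|r'\|.
\end{equation}
Indeed, $|\chi'-\sigma'|\le D/\|r'\|+\xi\sqrt{\sigma'(1-\sigma')}$ with $\xi=\sqrt{DE}/\|r'\|$. If $D\ge E/2$, then $\xi\lesssim D/\|r'\|$. Otherwise $\|r'\|\gtrsim E$ by \eqref{proj}, so $\xi^2\lesssim D/\|r'\|$. In that case we use $\xi\sqrt{\sigma'(1-\sigma')}\le\min\{\sigma',1-\sigma'\}+\xi^2/4$.

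The change of basis \eqref{rot} has determinant one. We can therefore define
\[\Omega_k=ux^T-xu^T=v'x'^T-x'v'^T,\qquad \omega_k=\|\Omega_k\|,\qquad s_k=D_k\omega_k,\]
with $\Omega_{-1}=0$ and $s_{-1}=0$. Here $\omega_k$ is the area spanned by $x_k$ and $u_k$. By \eqref{dir},
\begin{equation}\label{om}
 \Omega_k=\chi_k\Omega_{k-1}+\frac{r_kx_k^T-x_kr_k^T}{\|r_k\|^2},\qquad
 \omega_k^2=\chi_k^2\omega_{k-1}^2+\frac{\|x_k\|^2}{\|r_k\|^2}.
\end{equation}
Since $u=\Omega Mx$ and $v'=\Omega Mx'$, we have
\[\|u\|\le\omega,\quad\|v'\|\le\omega,\quad cDw\le\sqrt w\le\omega,\quad
 1-c\le s,\quad \|x'-x\|\lesssim s.\]
Thus $s_k$ bounds the step length. Combining \eqref{dist} and \eqref{om} gives
\begin{equation}\label{one}
 \omega_k\le\omega_{k-1}+O\bigl((1+s_{k-1})/\|r_k\|\bigr).
\end{equation}

\subsection{Length of the search directions}

In linear CG, the inner product of the error with the search direction is determined by the energy error and the length of that direction \cite{HS}. The next proof controls the defect in this relation.

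\begin{lemma}\label{lmom}
With the settings from Remark \ref{set}, the following bounds hold:
\begin{itemize}
\item[(a)] $E_k\omega_k\lesssim1$.
\item[(b)] $\beta_{j+1}E_k\omega_k^2\lesssim1$ if $1\le j\le m$ and $E_k\ge L\beta_j$.
\item[(c)] $\sum_{k<N}s_k\lesssim1$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a general estimate.}
Suppose that a matrix $Q$ and positive numbers $\theta$, $F_k$ satisfy, for $k_0\le k\le k_1$,
\begin{equation}\label{v1}
 F_k\le r_k^TQx_k,\qquad \|Qx_k\|^2\|x_k\|^2\le\theta F_k,\qquad
 \sum_{i=k_0}^{k_1-1}D_i\sqrt{\theta/F_i}\lesssim1.
\end{equation}
Put $J_k(\Omega)=(F_k\|\Omega\|^2-(Qx_k)^T\Omega x_k+\theta)^{1/2}$, so that $J_k(\Omega)^2\asymp F_k\|\Omega\|^2+\theta$. Suppose also that
\begin{equation}\label{v2}
 J_{k+1}(\Omega_k)^2\le J_k(\Omega_k)^2+O\bigl(\sqrt{\theta F_k}\,D_k\omega_k^2\bigr)\qquad(k_0\le k<k_1).
\end{equation}
We claim that
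\begin{equation}\label{v3}
 F_{k_1}\omega_{k_1}^2\lesssim F_{k_0}\omega_{k_0}^2+\theta.
\end{equation}
By \eqref{om} and the first condition in \eqref{v1}, $J_{k+1}(\Omega_{k+1})\le J_{k+1}(\chi'\Omega_k)$. The function $\chi\mapsto J_{k+1}(\chi\Omega_k)$ is the square root of a positive quadratic. It is therefore convex, with Lipschitz constant $\sqrt{F'}\,\omega$. Also $\|r'\|\ge\sqrt{F'/\theta}$ by \eqref{v1}. Hence \eqref{dist} yields
\[J_{k+1}(\Omega_{k+1})\le\max\{J_{k+1}(\Omega_k),\sqrt\theta\}+O(\sqrt\theta\,D\omega).\]
With \eqref{v2}, the number $\max\{J_k(\Omega_k),\sqrt\theta\}$ grows at most by the factor $1+O(D\sqrt{\theta/F})$ in each step. This proves \eqref{v3}.

\emph{Step 2: short intervals.}
Let $E_{k_1}\ge(1-\eta_0/4)E_{k_0}$. Take $Q=-Q_{\rho_{k_0}}$, $F_k=\eta_0E_{k_0}/2$ and a suitable $\theta\asymp1/E_{k_0}$. Then \eqref{proj} gives \eqref{v1}, and $\|x'-x\|\lesssim D\omega$ gives \eqref{v2}.

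\emph{Step 3: gap intervals.}
Let $E_{k_0}$ and $E_{k_1}$ lie in $[L\beta_j,\beta_{j+1}/L]$. Let $P$ be the orthogonal spectral projector of $B$ for $\beta_{j+1},\ldots,\beta_n$. Then
\begin{equation}\label{gapP}
 \|Px\|^2\le\frac E{\beta_{j+1}},\qquad
 r^TPx\ge F:=E-\kappa\bar\rho\,\beta_j-\frac{E^{3/2}}{\sqrt{\beta_{j+1}}}\ge\frac E2.
\end{equation}
As $D/\sqrt E\le2(\sqrt E-\sqrt{E'})$, condition \eqref{v1} holds with $Q=P$ and a suitable $\theta\asymp1/\beta_{j+1}$. By \eqref{rot} and \eqref{inv},
\[x'^TP\Omega x'-x^TP\Omega x=-cD\bigl((Px)^T\Omega v'+(Pu)^T\Omega x'\bigr).\]
The component of $u$ orthogonal to $x'$ has norm $c\omega/\|x'\|$. Thus $\|Pu\|\|x'\|\le\omega+O(\omega\|Px'\|)$, and the displayed difference has modulus at most $D\omega^2(1+O(\sqrt{E/\beta_{j+1}}))$. On the other hand, $F-F'\ge D(1-\frac32\sqrt{E/\beta_{j+1}})$. The leading terms cancel, and \eqref{v2} follows.

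\emph{Step 4: covering.}
The range $(0,E_0]$ is covered by the gap intervals for $1\le j\le m$, the intervals $[\beta_j/L,L\beta_j]$ for $2\le j\le m$, and $[\beta_{m+1}/L,E_0]$. The indices thus split into $O(1)$ consecutive groups, each covered by Step 2 or Step 3. Within a group, \eqref{v3} gives $E_{k_1}\omega_{k_1}\lesssim1+E_{k_0}\omega_{k_0}$. Between groups, \eqref{one} and \eqref{proj} give the same inequality. This proves (a).

For $E_k>\beta_{j+1}/L$, statement (b) follows from (a). Otherwise let $k_0$ be the first index in the gap interval. Then $\omega_{k_0-1}\lesssim1/\beta_{j+1}$ by (a), and $\|r_{k_0}\|^2\gtrsim\beta_{j+1}E_{k_0}$ by \eqref{gapP}. So \eqref{one} gives (b) at $k_0$, and \eqref{v3} extends it to the whole interval.

For (c), sum $s_k\lesssim D_k/E_k$ over each short interval and $s_k\lesssim D_k/\sqrt{\beta_{j+1}E_k}$ over each gap interval.
\end{proof}

From now on we use $s\le E\omega\lesssim1$ without comment. By \eqref{dir} and \eqref{chib},
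\begin{equation}\label{tame}
 1-\sigma'\lesssim s,\qquad |\chi'-\sigma'|\lesssim\frac D{\|r'\|},\qquad
 \|u'-\sigma'v'\|\lesssim\frac1{\|r'\|}.
\end{equation}

\subsection{Analysis via resolvents}

Fix a scale $\zeta>0$, and call $k$ \emph{admissible} if $E_k\le\zeta/L$. No constant will depend on $\zeta$. For admissible $k$, put
\[R_k=(B_k+\zeta I)^{-1},\qquad G_k=\zeta B_kR_k=\zeta I-\zeta^2R_k,\qquad G=\zeta B(B+\zeta I)^{-1}.\]
These matrices satisfy
\begin{gather*}
 (B+\zeta I)^{-1}\preceq R_k\preceq2(B+\zeta I)^{-1},\qquad B_k-G_k=B_kR_kB_k\succeq0,\\
 0\preceq G\preceq B,\qquad G^2\preceq\zeta G,\qquad \|G_k-G\|\le2E_k.
\end{gather*}
We follow the scalars
\begin{gather*}
 a_k=r_k^TR_kr_k=-x_k^TG_kx_k,\qquad h_k=x_k^TG_ku_k,\\
 b_k=u_k^TGu_k+E_k\omega_k^2,\qquad \nu_k=\zeta a_k/\|r_k\|^2,
\end{gather*}
and, above all,
\begin{equation}\label{psi}
 \psi_k=\Psi_k(u_k)+a_kD_kw_k,\qquad
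 \Psi_k(y)=a_k\,y^TG_ky+(x_k^TG_ky)^2-x_k^TG_ky.
\end{equation}
The function $\Psi_k$ has the form of the generating function for the integrals of the discrete Neumann system \cite{MV}. We use no result from that theory. Errors will be expressed through
\[\eps_k=\sqrt{E_k/\zeta},\qquad t_k=D_k\sqrt{b_k/\zeta}+D_k/\zeta,\qquad H_k=1+|h_k|+\sqrt{a_kb_k}.\]

We first collect elementary bounds. From $r=Bx-EMx$ and $G_kx=\zeta R_kr$,
\begin{equation}\label{e1}
 a\le6E,\qquad \nu\le2,\qquad \|G_kx\|^2\le2\zeta a.
\end{equation}
From $x^TGx\le E$ and $cDw\le\omega$ we get $v'^TGv'\le2b$. Consequently,
\begin{equation}\label{e2}
 |y^TG_iy|\lesssim b,\qquad \|G_iy\|^2\lesssim\zeta b\qquad
 (y\in\{u,v'\},\ i\in\{k,k+1\}).
\end{equation}
Further, $b\lesssim\zeta\omega^2$, and $u^TBu=1/D+E'w$ by \eqref{curv}. Hence
\begin{equation}\label{e3}
 Db\lesssim1,\qquad \eps s\le t\lesssim\min\{\eps,\ s+D/\zeta\}.
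\end{equation}
Finally, \eqref{psi} gives
\begin{equation}\label{e4}
 1+4\psi=(1-2h)^2+O(ab),\qquad \psi=ab+h^2-h+O(1).
\end{equation}

For $y\perp r$, direct multiplication shows that
\begin{equation}\label{e5}
 x^TG_kr=\zeta a,\qquad r^TG_ky=-\zeta\,x^TG_ky,\qquad r^TG_kr=\zeta\|r\|^2-\zeta^2a.
\end{equation}
Adding $r/\|r\|^2$ to $y$ therefore changes the first term of $\Psi_k(y)$ by $\nu(1-2x^TG_ky-\nu)$, and the other two by the opposite amount in total. Also, the first two terms of $\Psi_k(y)$ form the negative Gram determinant of $x,y$ with respect to $G_k$. They are unchanged if a multiple of $x$ is added to $y$. By \eqref{dir}, we obtain the exact identity
\begin{equation}\label{exact}
 \Psi_k(u_k)+a_k\pi_k=\Psi_k(\chi_kv_k).
\end{equation}

\begin{lemma}\label{lstep}
With the settings from Remark \ref{set}, each admissible step satisfies
\begin{gather}
 a'=a-D\bigl(1-2h+O(Db+\eps)\bigr),\label{sa}\\
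 h'-a'\pi'=h-Db+\nu'+O(sH),\label{sh}\\
 \sigma'\psi-O(tH+t')\ \le\ \psi'+a'\pi'\ \le\ \psi+O\bigl((s+t)H^2+s'\bigr).\label{sp}
\end{gather}
\end{lemma}

\begin{proof}
The resolvent identity gives $G_{k+1}-G_k=\zeta^2DR_kMR_{k+1}$. Thus
\[Z:=G_{k+1}-G_k-DM=-\frac D\zeta\bigl(\zeta G_kMR_{k+1}+MG_{k+1}\bigr).\]
Write $Z_{xu}=x^TZu$, and similarly $Z_{xx}$ and $Z_{uu}$. By \eqref{e1}, \eqref{e2} and $a\omega^2\lesssim b$,
\begin{equation}\label{Z}
 |Z_{xx}|\lesssim D\sqrt{a/\zeta}+D^2/\zeta,\qquad
 |Z_{xu}|\lesssim D\sqrt{b/\zeta},\qquad |Z_{uu}|\lesssim\omega D\sqrt{b/\zeta}.
\end{equation}
The Gram matrix of $x,u$ with respect to $G_{k+1}$ has the entries
\[D-a+Z_{xx},\qquad h+Z_{xu},\qquad g:=u^TG_ku+Dw+Z_{uu}.\]
Evaluating this form at $x'/c=x-Du$ yields
\[a'(1+D^2w)=a-D-Z_{xx}+2D(h+Z_{xu})-D^2g.\]
Since $|g|+a'w\lesssim b$, this proves \eqref{sa}. In particular, $|a'-a|\lesssim DH$.

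Put $\hat h=x'^TG_{k+1}v'$ and $\hat g=v'^TG_{k+1}v'$. From $v'=u/c+Dwx'$ and $g=b+O(E\omega^2)$,
\begin{equation}\label{hhat}
 \hat h=h+Z_{xu}-Dg-a'Dw=h-Db+O(s).
\end{equation}
Let $Y=(\hat h^2+a'|\hat g|)^{1/2}$. Then $Y\lesssim H$ by \eqref{sa}, \eqref{hhat} and $Db\lesssim1$. By \eqref{e5}, $\hat h=-r'^TG_{k+1}v'/\zeta$. With $a'\le2\|r'\|^2/\zeta$, this gives $Y\lesssim\|r'\|\sqrt{b/\zeta}$. Hence \eqref{tame} implies
\begin{equation}\label{Y}
 |\chi'-\sigma'|\,Y\lesssim D\sqrt{b/\zeta}\lesssim\min\{s,t\}.
\end{equation}
By \eqref{dir}, $h'-a'\pi'=\chi'\hat h+\nu'$. Now \eqref{hhat}, \eqref{Y} and $1-\sigma'\lesssim s$ give \eqref{sh}.

For \eqref{sp}, set $\hat\psi=\Psi_{k+1}(v')-a'Dw$. The pairs $x',v'$ and $x,u$ have the same Gram determinant with respect to $G_{k+1}$. Using the first equality in \eqref{hhat}, we find
\[\hat\psi=(a-Z_{xx})g+(h+Z_{xu})^2-(h+Z_{xu}).\]
By \eqref{Z}, it follows that
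\[\hat\psi-\psi=aZ_{uu}-gZ_{xx}+Z_{xu}(2h-1+Z_{xu})=O(tH).\]
Next, \eqref{exact} and \eqref{Y} give $\psi'+a'\pi'=\Psi_{k+1}(\sigma'v')+a'D'w'+O(tH)$. Expanding in $\sigma'$,
\begin{equation}\label{key}
 \psi'+a'\pi'=\sigma'\psi+\sigma'a'Dw+a'D'w'
 -\sigma'(1-\sigma')(a'\hat g+\hat h^2)+O(tH).
\end{equation}
The upper bound in \eqref{sp} follows at once.

For the lower bound, apply the Cauchy--Schwarz inequality for the semidefinite form $B_{k+1}-G_{k+1}$ to $x'$ and $v'$. By \eqref{curv}, it reads
\[a'\hat g+\hat h^2\le a'(1/D+Dw).\]
By \eqref{tame} and $1/\|r'\|\le\omega'$, we have $|w'-\sigma'^2w|\lesssim\omega'/\|r'\|$. Since $a'/\|r'\|\lesssim\eps'$, replacing $w'$ by $\sigma'^2w$ in \eqref{key} costs $O(\eps's')=O(t')$. After this replacement, the three middle terms on the right of \eqref{key} sum to at least
\[\sigma'a'\bigl[Dw+\sigma'D'w-(1-\sigma')(1/D+Dw)\bigr].\]
The bracket is zero, because $(1-\sigma')/D=\sigma'(D+D')w$.
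\end{proof}

The last cancellation holds for steps of any length. It is what allows large rotations inside the cluster. The remaining terms $a_k\pi_k$ will be removed by telescoping.

\begin{lemma}\label{lsum}
With the settings from Remark \ref{set}, the following holds for admissible indices:
\begin{itemize}
\item[(a)] $H_k\lesssim1$.
\item[(b)] There are numbers $\bar h_k=O(1)$ with $|\bar h_k-h_k|\le a_k\omega_k$ and
\[\bar h_{k+1}-\bar h_k=\nu_{k+1}-D_kb_k+O(s_k).\]
\item[(c)] For $k_0\le k_1$,
\[\psi_{k_1}\ge\min\{\psi_{k_0},0\}-O\Bigl(\eps_{k_0}+\sum_{k=k_0}^{k_1-1}(t_k+\eps_k\nu_k)\Bigr).\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_k$ be vectors with $f_k^Tx_k=1$, and put $\vartheta_k=a_kf_k^Tu_k$. By \eqref{dir},
\begin{equation}\label{tel}
 a'\pi'=\chi'a'f'^Tv'-\vartheta'+a'f'^Tr'/\|r'\|^2.
\end{equation}
We will use $|a'-a|\lesssim DH$, $a's\lesssim D$ and $|\chi'-\sigma'|a'\lesssim D$. The last bound comes from \eqref{tame} and $a'\lesssim E'\lesssim\|r'\|$.

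First choose $f=x/\|x\|^2$. Then $f^Tr=0$ and $|\vartheta|\le a\omega\lesssim1$. Since $\|f'-f\|\lesssim s$ and $\|v'-u\|\lesssim s\omega$, formula \eqref{tel} becomes
\[a'\pi'=\vartheta-\vartheta'+O(sH).\]
By \eqref{e4}, $U_k=\psi_k-\vartheta_k+C_0\asymp H_k^2$ for a suitable constant $C_0$. The upper bound in \eqref{sp} gives $U'\le(1+O(s+s'+D/\zeta))U$. The product of these factors is bounded by Lemma \ref{lmom}(c).

At the first admissible index $k$, we have $\omega_{k-1}\lesssim1/\zeta$. Hence $\omega_k\lesssim1/\zeta+1/\|r_k\|$ by \eqref{one}, and $H_k\lesssim1+\sqrt{\zeta a_k}\,\omega_k\lesssim1$. This proves (a). Statement (b) follows from \eqref{sh} with $\bar h=h+\vartheta$.

For (c), choose instead
\[f=\zeta R_ky,\qquad y=\frac{Mx}{1-x^TMG_kx/\zeta}.\]
The denominator is at least $1/2$ by \eqref{e1} and $L\ge48$. As $y^Tu=y'^Tv'=0$,
\[f^Tu=-y^TG_ku/\zeta,\qquad f'^Tv'=-y'^TG_{k+1}v'/\zeta.\]
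Both numbers are $O(\sqrt{b/\zeta})$, so $|\vartheta|\lesssim\eps$ by (a). Moreover, $\|y'-y\|\lesssim s+D/\zeta$, and
\[\begin{split}
 \|G_{k+1}v'-G_ku\|&\le\|(G_{k+1}-G_k)v'\|+(1-c)\|G_ku\|+Dw\|G_kx\|\\
 &\lesssim s\,(1+\sqrt{\zeta b}).
\end{split}\]
These bounds show that $\chi'a'f'^Tv'=\sigma'\vartheta+O(t)$. Finally, $|f^Tr|\lesssim\sqrt{\zeta a}$, so the last term in \eqref{tel} is $O(\eps'\nu')$. The lower bound in \eqref{sp} turns into
\[\psi'-\vartheta'\ge\sigma'(\psi-\vartheta)-O(t+t'+\eps'\nu').\]
Iterating this with $0<\sigma'\le1$ proves (c). The terms with index $k_1$ are $O(\eps_{k_0})$ by \eqref{e1} and \eqref{e3}.
\end{proof}

\subsection{Crossing a spectral gap}

If $\zeta$ lies in a wide gap of the spectrum of $B$, then $1+4\psi_k$ is positive when the error first falls well below $\zeta$.

\begin{lemma}\label{linit}
With the settings from Remark \ref{set}, there is a constant $\mu\in(0,1/L]$ with the following property. Let $1\le j\le m$, $0<\zeta\le\mu\beta_{j+1}$ and $L\beta_j\le e_*\le\mu\zeta$. If $k<N$ is the first index with $E_k\le e_*$, then $1+4\psi_k\ge2\mu$.
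\end{lemma}

\begin{proof}
The hidden constants in this proof are independent of $\mu$. Put $y=\chi_kv_k$ and $\alpha=x^TG_ky$. Lemma \ref{lmom}(b) gives $\omega_{k-1}^2\lesssim1/(e_*\beta_{j+1})$. By \eqref{tame}, $\|y\|\lesssim\omega_{k-1}+1/\|r\|$. Therefore $aE\|y\|^2\lesssim\mu$.

The eigenvalues of $G_k$ lie in $[-2E,\zeta]$, so $y^TG_ky\ge\|G_ky\|^2/\zeta-O(E\|y\|^2)$. Also $|a\pi|\le a/\|r\|\lesssim\sqrt\mu$. By \eqref{exact},
\begin{equation}\label{ini}
 1+4\psi_k\ge(1-2\alpha)^2+4a\|G_ky\|^2/\zeta-O(\sqrt\mu).
\end{equation}
If $|\alpha|\le1/4$, the first term is at least $1/4$. This includes the case $k=0$.

Now let $|\alpha|>1/4$. We have $|x^TG_kv|\le\sqrt{2\zeta a}\,\omega_{k-1}\lesssim\sqrt\mu$. For small $\mu$, \eqref{tame} and \eqref{e5} then give
\[\tfrac18\le|\chi_k-\sigma_k|\,|x^TG_kv|\lesssim D_{k-1}\|G_kv\|/\zeta.\]
Since $D_{k-1}\|v\|\lesssim1$, it follows that $\|G_kv\|\gtrsim\zeta\|v\|$. Hence
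\[\tfrac1{16}<\alpha^2\le2\zeta a\|y\|^2\lesssim a\|G_ky\|^2/\zeta.\]
In both cases, the first two terms in \eqref{ini} sum to at least a positive constant. A sufficiently small $\mu$ completes the proof.
\end{proof}

We now count steps. A \emph{segment at level $e>0$} is a set $W$ of consecutive indices $k<N$ with $e/2<E_k\le e$. Put
\[S_W(\zeta)=\sum_{k\in W}\frac{\zeta\,r_k^T(B+\zeta I)^{-1}r_k}{\|r_k\|^2},\qquad
 \zeta_j=\zeta_j(e)=\max\{\beta_j,e\}.\]
Roughly, $S_W(\zeta)$ counts the residuals that are concentrated on eigenvalues of $B$ below $\zeta$. The quotient $S_W(\zeta)/\zeta$ is nonincreasing in $\zeta$. If all indices in $W$ are admissible, then Lemma \ref{lsum}(b) gives
\begin{equation}\label{cnt}
 \sum_{k\in W}\nu_k\asymp S_W(\zeta),\qquad \sum_{k\in W}D_kb_k\lesssim1+S_W(\zeta).
\end{equation}

\begin{lemma}\label{lgap}
With the settings from Remark \ref{set}, there is a constant $\mu_1\in(0,\mu]$ with the following property. Let $W$ be a segment at level $e$, and let $2\le j\le m$. Suppose that
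\[\zeta_j\le\mu_1\zeta,\qquad \ell\zeta\le\mu_1\beta_{j+1}\quad\mbox{with}\quad\ell=1+\log(\zeta/\zeta_2),\]
and that $1+4\psi_k\ge\mu$ for all $k\in W$. Then $S_W(\zeta)\lesssim1+S_W(\zeta_j)$.
\end{lemma}

\begin{proof}
The hidden constants are independent of $\mu_1$. Unmarked sums run over all $k$ with $k,k+1\in W$.

\emph{Step 1: the range of $a_k$.}
For every $y\ne0$, we have $a\ge(r^Ty)^2/y^T(B_k+\zeta I)y$. The choice $y=Q_{\rho_k}x$ has $y^TB_ky\le0$ and gives $a\gtrsim e^2/\zeta$ by \eqref{proj}. If $E\le\beta_2/L$, the choice $y=Px$ from \eqref{gapP}, taken for the first gap interval, gives $a\gtrsim e\beta_2/\zeta$. Thus $e\zeta_2/\zeta\lesssim a\lesssim e$ in all cases, and
\begin{equation}\label{range}
 |\log(a_k/e)|\lesssim\ell\qquad(k\in W).
\end{equation}

\emph{Step 2: $a_k$ keeps moving.}
Put $d_k=D_k/\max\{a_k,D_k\}$ and $\Lambda_k=\log(a_{k+1}/a_k)$. From $|a'-a|\lesssim D$ and \eqref{range}, we get $|\Lambda|\lesssim\ell d$.

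Suppose first that $\max\{a,D\}\,b\le\mu_2$, where $\mu_2$ is a small constant. Then $(1-2h)^2\ge\mu/2$ by \eqref{e4}. If $\mu_1$ and $\mu_2$ are small enough, the $O$-term in \eqref{sa} has modulus at most $|1-2h|/2$. So $a-a'$ has the sign of $1-2h$, and $|a-a'|\gtrsim D$. This gives $-(1-2h)\Lambda\gtrsim d$. If instead $\max\{a,D\}\,b>\mu_2$, then $d\le Db/\mu_2$.

Replacing $h$ by $\bar h$ changes $(1-2h)\Lambda$ by $O(a\omega\ell d)=O(\ell s)$. Hence there is a constant $C_*$ such that, in both cases,
\[d_k\le-C_*(1-2\bar h_k)\Lambda_k+O\bigl(\ell(D_kb_k+s_k)\bigr).\]
By Lemma \ref{lsum}(b) and \eqref{cnt}, the variation of $\bar h_k$ on $W$ is $O(1+S_W(\zeta))$. Summation by parts and \eqref{range} now give
\begin{equation}\label{dsum}
 \sum d_k\lesssim\ell\,(1+S_W(\zeta)).
\end{equation}

\emph{Step 3: the scale above the gap.}
Mark by $+$ the quantities formed with $\beta_{j+1}$ in place of $\zeta$. Put $\phi_k=a_k^+/a_k\in(0,1]$. Both $a$ and $a^+$ change by $O(D)$ in one step, so $|\phi'-\phi|\lesssim d$. From $a^+b^+\lesssim1$ and $Db^+\lesssim1$, we get $\phi Db^+\lesssim d$.

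Multiply the recurrence of Lemma \ref{lsum}(b) at the scale $\beta_{j+1}$ by $\phi_k$, and sum by parts. Since $\bar h^+$ and $\nu^+$ are bounded, this gives
\begin{equation}\label{phis}
 \sum_{k\in W}\phi_k\nu_k^+\lesssim1+\sum d_k.
\end{equation}

\emph{Step 4: absorption.}
Split $r_k^T(B+\zeta I)^{-1}r_k$ into the contributions of $\beta_1,\ldots,\beta_j$ and of $\beta_{j+1},\ldots,\beta_n$. If the first is the larger one, then $\nu_k$ is bounded by a constant times the $k$th term of $S_W(\zeta_j)$. Otherwise $\phi_k\gtrsim1$, and
\[\nu_k=\frac\zeta{\beta_{j+1}}\,\frac{\nu_k^+}{\phi_k}\lesssim\frac\zeta{\beta_{j+1}}\,\phi_k\nu_k^+.\]
With \eqref{dsum} and \eqref{phis}, we arrive at $S_W(\zeta)\lesssim S_W(\zeta_j)+\mu_1(1+S_W(\zeta))$. For small $\mu_1$, the term $S_W(\zeta)$ on the right can be absorbed.
\end{proof}

\subsection{Starting vectors in a fixed cone}

The last lemma provides a margin without reference to any gap. It assumes only \eqref{norm}. It is a nonlinear relative of the monotone decrease of the CG error norm \cite{HS}; see \cite{KV} for a potential function analysis of linear CG.

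\begin{lemma}\label{lcone}
There is an angle $\varphi_\kappa>0$, depending only on $\kappa$, with the following property. Let $\angle_A(x_0,z)\le\varphi_\kappa$ for an eigenvector $z$ associated with $\la_1$. Then $\rho_0\le2$, and every iterate satisfies $\cos^2\angle_M(x_k,z)\ge1/2$.
\end{lemma}

\begin{proof}
Here the hidden constants depend only on $\kappa$. Let $\|z\|=1$ and $\gamma=z^TMz\in[1/\kappa,1]$. Write $x_k=\alpha_k(z+p_k)$ with $p_k\perp z$, and put
\[q_k=\gamma\,\Omega_kz,\qquad I_k=E_k\|q_k\|^2-p_k^Tq_k,\qquad
 V_k=\|p_k\|^2+3E_k|I_k|-\tfrac14E_k^2\|q_k\|^2.\]
The definition of $I_k$ implies $E^2\|q\|^2\le2E|I_k|+\|p\|^2$. So both $\|p\|^2$ and $E^2\|q\|^2$ are at most $\frac43V$. We show that $V\le\theta^2$ implies $V'\le V$, if $\theta$ is small in terms of $\kappa$.

We have $\gamma\alpha^2=1+O(\theta)$. From $q=\gamma(\alpha u-(z^Tu)x)$ and $x^TMu=0$, it follows that $\|u\|\lesssim\|q\|$. Hence $D\|u\|\lesssim\theta$, and \eqref{rot} gives
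\begin{equation}\label{pp}
 p'=p-\frac{c}{\gamma\alpha\alpha'}\,Dq=p-(1+O(\theta))Dq.
\end{equation}
In particular, $\|p'\|\lesssim\theta$. If $r'=0$, the iteration stops here. Otherwise \eqref{om} gives
\[q'=\chi'q+g,\qquad g=\gamma\,\frac{\alpha'r'-(z^Tr')x'}{\|r'\|^2}.\]
Since $r'\perp x'$ and $Bz=0$,
\[p'^Tr'=-z^Tr'=E'z^TMx'=(1+O(\theta))\gamma\alpha'E'.\]
This yields $E'\lesssim\theta\|r'\|$, and
\begin{equation}\label{gg}
 \|g\|^2=(1+O(\theta))\frac\gamma{\|r'\|^2},\qquad p'^Tg=(1+O(\theta))E'\|g\|^2.
\end{equation}
By \eqref{chib}, $E'|\chi'-1|\lesssim\theta D$. As $q$ is orthogonal to $r'$ and $z$,
\[|\chi'q^Tg|\lesssim E'|\chi'|\,\|q\|\|p'\|\|g\|^2\lesssim\theta^2\|g\|^2.\]
Thus $\|q'\|^2=\chi'^2\|q\|^2+(1+O(\theta))\|g\|^2$.

Let $\hat I=E'\|q\|^2-p'^Tq$. By \eqref{pp} and \eqref{gg},
\[\hat I=I_k+O(\theta)D\|q\|^2,\qquad
 I_{k+1}=\chi'\hat I+\chi'(\chi'-1)E'\|q\|^2+O(\theta)E'\|g\|^2.\]
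Put $X_1=(E^2-E'^2)\|q\|^2$, $X_2=D|I_k|$, $X_3=E'^2\|g\|^2$ and $X=X_1+X_2+X_3$. Note that $DE\|q\|^2\le X_1$ and $q^T(p+p')=(E+E')\|q\|^2-I_k-\hat I$. The preceding formulas give
\begin{align*}
 \|p'\|^2-\|p\|^2&\le-X_1+2X_2+O(\theta X),\\
 E'|I_{k+1}|-E|I_k|&\le-X_2+O(\theta X),\\
 E'^2\|q'\|^2-E^2\|q\|^2&=-X_1+X_3+O(\theta X).
\end{align*}
Therefore $V'-V\le-\frac34X_1-X_2-\frac14X_3+O(\theta X)\le0$.

The computation leading to \eqref{gg} also applies at $x_0$, where $q_0=g$. It shows that $E_0\|q_0\|\lesssim\|p_0\|$ for small $p_0$, so $V_0\lesssim\|p_0\|^2$. By induction, $\|p_k\|\lesssim\|p_0\|$ for every iterate. The sines of Euclidean angles and $A$-angles differ at most by the factor $\sqrt\kappa$, so a small $\varphi_\kappa$ makes $p_0$ small. Then $E_0\lesssim\|p_0\|^2$ and $(z^TMx_k)^2/\gamma=1+O(\|p_0\|)$ give both claims.
\end{proof}

\section{Main results}

We first bound the length of every plateau of the convergence curve. Write $\log_+t=\max\{\log t,0\}$.

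\begin{theorem}\label{tplat}
With the settings from Remark \ref{set}, there is a constant $C$ such that, for every $e>0$,
\begin{equation}\label{plat}
 \#\{k<N:\ e/2<E_k\le e\}\ \le\ C\,\Bigl(1+\log_+\frac1{\max\{e,\delta_2\}}\Bigr)^{m-1}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\ell_j=\ell_j(e)=1+\log(\zeta_j/\zeta_2)$. We prove by induction on $j=2,\ldots,m+1$ that
\begin{equation}\label{ind}
 S_W(\zeta_j)\lesssim\ell_j^{\,j-2}\qquad\mbox{for every $e>0$ and every segment $W$ at level $e$.}
\end{equation}
Each term of $S_W(\zeta_{m+1})$ is at least $\beta_{m+1}/2\gtrsim1$. Also $\zeta_{m+1}\le\max\{1,e\}$ and $\zeta_2\ge\max\{e,\delta_2\}/\kappa$. So \eqref{ind} for $j=m+1$ implies \eqref{plat}.

\emph{The case $j=2$.}
For $k,k+1\in W$, the bounds \eqref{tame} and \eqref{proj} give $\chi'^2\ge1-O(D/e)$. By \eqref{om},
\[\|r'\|^{-2}\le\omega'^2-\omega^2+O(D/e)\,\omega^2.\]
At the first index of $W$ we use $\|r\|^{-2}\le\omega^2$. Summing, and applying Lemma \ref{lmom}(a) and (b) with $\beta_1=0$,
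\[\sum_{k\in W}\|r_k\|^{-2}\lesssim\max_{k\in W}\omega_k^2\lesssim\frac1{e\zeta_2}.\]
Since $r_k^T(B+\zeta_2I)^{-1}r_k\le4e$, it follows that $S_W(\zeta_2)\lesssim1$.

\emph{From $j$ to $j+1$.}
Fix $e$ and a nonempty $W$. We may assume $\beta_{j+1}>e$, since otherwise $\zeta_{j+1}=\zeta_j$. Set
\[\zeta=\mu_1\beta_{j+1}/\ell_{j+1},\qquad e_*=\mu_3\zeta,\]
where the constant $\mu_3\le\mu_1/2$ is chosen below. If $L\zeta_j>e_*$, then $\zeta_{j+1}/\zeta_j\le L\ell_{j+1}/(\mu_1\mu_3)$. In this case the monotonicity of $S_W(\zeta)/\zeta$ completes the step.

Assume now that $L\zeta_j\le e_*$, and let $k_0$ be the first index with $E_{k_0}\le e_*$. At the scale $\zeta$, Lemma \ref{linit} gives $1+4\psi_{k_0}\ge2\mu$. We claim that
\begin{equation}\label{pos}
 1+4\psi_k\ge\mu\qquad(k_0\le k\le\max W).
\end{equation}
Suppose that this is known for $k_0\le k<k_1$, where $k_1\le\max W$. Divide these indices into segments $\widetilde W$ at the levels $\tilde e=2^ie\le2e_*$, $i\ge0$. Lemma \ref{lgap} applies to each of them, because $\zeta_j(\tilde e)\le2e_*\le\mu_1\zeta$ and $1+\log(\zeta/\zeta_2(\tilde e))\le\ell_{j+1}(e)$. Together with the induction hypothesis, it gives
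\[S_{\widetilde W}(\zeta)\lesssim\ell_j(\tilde e)^{j-2}\le\bigl(1+\log(\zeta/\tilde e)\bigr)^{j-2}.\]
We have $\sum_{\widetilde W}D_k\le\tilde e$. So \eqref{cnt} and the Cauchy--Schwarz inequality yield
\[\sum_{k\in\widetilde W}(t_k+\eps_k\nu_k)\lesssim\sqrt{\tilde e/\zeta}\,\bigl(1+\log(\zeta/\tilde e)\bigr)^{j-2}.\]
The sum over all levels $\tilde e\le2\mu_3\zeta$ is $O(\mu_3^{1/4})$, with a hidden constant independent of $\mu_3$. By Lemma \ref{lsum}(c),
\[1+4\psi_{k_1}\ge2\mu-O(\mu_3^{1/4}).\]
We fix $\mu_3$ so that the right side is at least $\mu$. This proves \eqref{pos}.

Lemma \ref{lgap} now applies to $W$ itself, and
\[S_W(\zeta_{j+1})\le\frac{\beta_{j+1}}\zeta\,S_W(\zeta)
 \lesssim\ell_{j+1}\bigl(1+S_W(\zeta_j)\bigr)\lesssim\ell_{j+1}^{\,j-1}.\qedhere\]
\end{proof}

We return to the original matrices.

\begin{theorem}\label{tmain}
Let $A,M,T\in\RR^{n\times n}$ be symmetric positive definite, and consider the LOPCG iteration \eqref{lopcg} with $x_{-1}=0$ and $\rho(x_0)\le\bar\rho\la_1$. Let $1\le m<n$ with $\la_{m+1}>\la_1$, and let $\eta_0\in(0,1]$. There is a number $C$, depending only on $m$, $\la_1/\la_{m+1}$, $\kappa$, $\bar\rho$ and $\eta_0$, such that the following statements hold for every $\tau\in(0,1/2]$.
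\begin{itemize}
\item[(a)] There is an index
\[k\le C\,\Bigl(1+\log\frac1{\max\{\tau,\,1-\la_1/\la_2\}}\Bigr)^{m-1}\log\frac1\tau\]
with $\rho(x_k)-\la_1\le\tau\la_1$ or $\eta(x_k)<\eta_0$.
\item[(b)] Let $\rho(x_0)<\la_2$. Then the second alternative in (a) cannot occur for $\eta_0=(\la_2-\rho(x_0))/(\la_2-\la_1)$.
\item[(c)] Let $\angle_A(x_0,z)\le\varphi_\kappa$ for an eigenvector $z$ associated with $\la_1$. Then one can take $\bar\rho=2$ and $\eta_0=1/2$, and the second alternative cannot occur. In particular, the relative error $\tau$ is reached in $O(\log^m(1/\tau))$ steps, with a constant depending only on $m$, $\la_1/\la_{m+1}$ and $\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that neither alternative holds for any $k<N$. Then the iteration has not stopped, and Remark \ref{set} applies. These indices belong to at most $1+\log_2(\bar\rho/\tau)$ levels $e=2^i\tau$, $i\ge1$. Summing \eqref{plat} bounds $N$.

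(b) The eigenvector expansion gives $\cos^2\angle_M(x_k,z_1)\ge(\la_2-\rho_k)/(\la_2-\la_1)$. Now use $\rho_k\le\rho_0$ and \eqref{etacos}.

(c) The normalization \eqref{norm} preserves $A$-angles and $M$-angles. Combine Lemma \ref{lcone} with \eqref{etacos} and (a).
\end{proof}

\begin{remark}
The ratio $\la_1/\la_{m+1}$ is the one that governs the first Ritz value of a block gradient iteration with $m$ vectors \cite{BPK,Ov06,ZN23}. In Theorem \ref{tmain}, however, $m$ is only a parameter of the analysis, and the method need not know it. No gap between $\la_m$ and $\la_{m+1}$ is assumed, and multiple eigenvalues are allowed. Since $n$ and $\la_n$ do not enter, the bound in (c) is mesh independent whenever $\kappa$ and $1/\delta_{m+1}$ are bounded uniformly in the mesh.
\end{remark}

\begin{remark}
Suppose that $z_1,\ldots,z_{i-1}$ are deflated exactly, by projecting $x_0$ and each $Tr_k$ onto their $M$-orthogonal complement. This is LOPCG for the restricted pair. Its preconditioned operator is an $A$-orthogonal compression of $TA$, so its condition number is at most $\kappa$. Theorem \ref{tmain} then applies to $\la_i$, with the ratio $\la_i/\la_{i+m}$.
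\end{remark}

\section{Examples}

Both examples are analytic. They use $A=T=I$ and $m=2$, with $\kappa=1$, $\delta_3=1/2$ and a small $\delta_2=\delta$.

\textbf{Example I.}
The vector $x_{k-1}$ cannot be dropped. This is the familiar sharpness construction for \eqref{psd}; compare \cite{Ne12}. Let $M=\diag(1,1-\delta,1/2)$ and $x_0=(1,t/\delta,2t)^T$. As $t\to0$, any fixed number of steps of \eqref{psd} tends, after scaling, to linear steepest descent for $\diag(\delta,1/2)$ with initial gradient $(1,1)^T$. Each such step multiplies the error by $(1-2\delta)^2/(1+2\delta)^2$. So for small $t$, one halving takes a number of steps of order $1/\delta$, although $x_0$ satisfies the conditions in Theorem \ref{tmain}(b) and (c).

\textbf{Example II.}
For $m=2$, the logarithm in \eqref{plat} is necessary. Let $d=\lfloor\frac17\log(1/\delta)\rfloor$, and let $\xi_0,\ldots,\xi_d$ be equidistant points from $1/2$ to $1/4$. Take
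\[M=\diag(1,1-\delta,\xi_0,\ldots,\xi_d),\qquad x_0=(1,1,\delta,\ldots,\delta)^T.\]
Then $E_0=(\frac12+o(1))\delta$ as $\delta\to0$, so Theorem \ref{tmain}(b) provides a margin of at least $1/3$.

For $k\le d$, the iterate $x_k$ is a multiple of $f(M)x_0$, where $f$ is a polynomial of degree at most $d$ with $f(1)=1$. Suppose that $E_k\le E_0/2$, and put $\Sigma=\delta^2\sum_if(\xi_i)^2$. For small $\delta$, we obtain
\[\delta f(1-\delta)^2+\tfrac12\Sigma\le\tfrac\delta3\bigl(1+f(1-\delta)^2+\Sigma\bigr).\]
Hence $f(1-\delta)^2\le1/2$ and $|f(\xi_i)|\le\delta^{-1/2}$. The nodes satisfy
\[\prod_{j\ne i}|\xi_i-\xi_j|=i!\,(d-i)!\,(4d)^{-d}\ge22^{-d}.\]
Lagrange interpolation then gives
\[1-2^{-1/2}\le\delta\max_{[0,1]}|f'|\le d(d+1)\,22^d\,\delta^{1/2}.\]
The right side tends to zero, a contradiction. So for small $\delta$, the first halving takes more than $d$ steps.

\section*{Conclusion}

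For block size one and a fixed preconditioner, the third block of LOBPCG does provide the robustness anticipated in \cite{ZN23}, up to logarithmic factors and away from saddle points. As long as the iterates keep a margin from stationarity, each halving of the error takes at most a constant times $(1+\log(1/\delta_2))^{m-1}$ steps. The total number of steps is polylogarithmic in the accuracy, uniformly in the cluster. Starting vectors below $\la_2$, or in a cone that does not depend on the spectrum, have such a margin.

The constants are not tracked, and those produced by the proof grow rapidly with $m$, $\kappa$ and $1/\eta_0$. The results therefore describe the dependence on the cluster rather than practical step counts. The exponent in \eqref{plat} is shown to be sharp only for $m=2$. Larger blocks, complex matrices, variable preconditioners and rounding errors are not covered. The natural next question is whether the cancellation in Lemma \ref{lstep} has a matrix version for block sizes between $1$ and $m$.

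\end{document}
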